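# Optimal Polynomial-Time Covariance Estimation for Unknown Groups of Arbitrarily Correlated Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the cost of not knowing the groups when a $d$-dimensional Gaussian vector consists of independent groups of at most $k$ variables. We give a polynomial-time algorithm that uses $n\gtrsim\min\{k^2,d\}\log d$ samples. With high probability, it returns a partition that never joins two different groups and discards only $\tilde O(d\min\{k,\sqrt d\}/n)$ of dependence, measured in symmetrized Kullback–Leibler divergence. It needs no eigenvalue bound, no minimum signal strength, and no model inside the groups. When each group has a diagonal plus rank-$r$ covariance, the resulting estimator has loss $\tilde O(d(r+\min\{k,\sqrt d\})/n)$. This can be polynomially smaller than both the oracle rate for sparse matrices and the rate for low-rank matrices. Under the planted clique hypothesis, no polynomial-time estimator improves it by a power of $d$, whereas the minimax rate is $\tilde\Theta(dr/n)$.**

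***Index Terms*—Covariance matrix estimation, block diagonal, joint sparse and low-rank, variable clustering, statistical–computational gap.**

## I. Introduction

Variables in genomics and finance often come in groups, with strong dependence inside a group and little between groups. In the basic model, the covariance matrix is block diagonal after an unknown permutation, and each block is close to low rank. The matrix is then both sparse and nearly low-rank, and one would like an estimator that profits from both properties.

Least squares with a trace penalty and an $\ell_1$ penalty was studied in [2], [3]. Zou and Zhao [1] use a nonconvex sparsity penalty instead. They prove the Frobenius rate $\sqrt{s^*/n}$, where $s^*$ is the size of the support, which removes the logarithm from the thresholding rate [4]. This rate does not improve when the blocks have low rank. Its statement also assumes a bounded condition number and a lower bound on every nonzero entry. Highly correlated groups violate the first assumption, and small factor loadings violate the second. In compressed sensing, combinations of convex penalties are known to do essentially no better than the best single penalty [5].

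Another approach is to find the groups first. The recovery guarantees of [6], [7] require separation conditions. Devijver and Gallopin [8] prove an oracle inequality under eigenvalue bounds, but their tractable procedure competes only with partitions obtained by entrywise thresholding. Computational barriers are known for a single sparse component [9]–[11]. Kelner et al. [12] give low-degree evidence that finding a near-linear dependence among $k\ll\sqrt d$ variables takes about $k^2$ samples.

In this paper, we drop the goal of recovering the groups, which is impossible without separation. We look for a partition that may split a group, but never joins two groups and loses little dependence. Our main theorem computes one in polynomial time for every positive definite covariance matrix. Any structure inherited by principal submatrices can then be exploited cell by cell. For low-rank groups, this gives the rates in Table I.

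**TABLE I: $n$ times the loss for groups of size at most $k$ and rank at most $r$, ignoring factors $d^{o(1)}$**

| Regime | Sparse oracle rate | Best polynomial-time rate (under planted clique) | Minimax rate |
|---|---|---|---|
| $k\le\sqrt d$ | $dk$ | $dk$ | $dr$ |
| $r\le\sqrt d\le k$ | $dk$ | $d^{3/2}$ | $dr$ |
| $r\ge\sqrt d$ | $dk$ | $dr$ | $dr$ |

Several ingredients come from earlier work.

- Our merging step adapts the agglomerative clustering of [6]. Learned rescalings are used in [12].
- Recursive sparse cuts are standard [13], [14].
- The fit inside a cell combines reduced-rank regression [15] with hierarchical low-rank structure, which [16] also uses for covariance estimation.
- The hardness proof uses the rejection kernels and Gaussian cloning of [17], [18].

The main new steps are a preconditioner that controls the covariance and its inverse at once without mixing groups, and a splitting scheme that removes every false merge.

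## II. Problem Formulation

We observe i.i.d. vectors $x_1,\dots,x_n\sim\mathcal N(0,\Sigma^*)$ in $\mathbb R^d$, where $\Sigma^*\succ0$. The *groups* are the connected components of the support graph of $\Sigma^*$, and they form a partition $\mathcal G^*$. Let $k$ bound their sizes, and put
$$s^*=\sum_{G\in\mathcal G^*}|G|^2,\qquad h=\min\{k,\sqrt d\},\qquad \ell=\lceil\log_2d\rceil+1 .$$
For dense blocks, $s^*$ is the support size used in [1]. We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. The letters $C,c$ denote absolute constants, and a tilde over $O$ or $\Theta$ hides powers of $\ell$.

Our loss is the symmetrized Stein loss
$$J(\Phi,\Psi)=\operatorname{tr}(\Phi^{-1}\Psi+\Psi^{-1}\Phi-2I)=\|\Phi^{-1/2}(\Phi-\Psi)\Psi^{-1/2}\|_F^2 .\tag{1}$$
It is twice the sum of the two Kullback–Leibler divergences, and it is invariant under congruence. It therefore measures relative error in every direction, including the low-variance directions that high correlation creates. It also controls the Frobenius error:
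$$\|\Phi-\Psi\|_F^2\le\|\Phi\|\,\|\Psi\|\,J(\Phi,\Psi).\tag{2}$$

For a partition $\mathcal P$, let $M_{\mathcal P}$ be the matrix $M$ with all entries between different cells set to zero. Call $\mathcal P$ *safe* if each of its cells lies inside one group. Its *price* is
$$b(\mathcal P)=J(\Sigma^*_{\mathcal P},\Sigma^*).$$
We seek a safe partition of small price.

Let $r_G$ be the least positive integer such that $\Sigma^*_{GG}$ is a diagonal matrix plus a symmetric matrix of rank at most $r_G$. For $1\le r\le k\le d$, the class $\mathcal C(k,r)$ consists of all $\Sigma^*\succ0$ with $|G|\le k$ and $r_G\le r$ for every group. It contains factor models with arbitrary loadings and arbitrarily small noise variances.

## III. Estimation Algorithm

Split the data into four parts of size $m=\lfloor n/4\rfloor$, with sample covariance matrices (SCMs) $S^{(1)},\dots,S^{(4)}$. The tuning parameters are
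$$\gamma=\frac{C_1\ell}{n},\qquad \tau=\frac{C_2\sqrt d\,\ell^2}{n},\qquad \eta_q=C_3\sqrt{\frac{q+\ell}{n}} .$$
Here $C_1,C_2,C_3$ are large absolute constants, and $C_0$ below is large relative to them. We are in the *large-sample case* if $n\ge C_0d\ell$, and in the *small-sample case* otherwise.

The algorithm does not use $k$ or $r$. If a step is undefined, its output is arbitrary. Running times are counted in real arithmetic, with spectral decompositions and Gaussian sampling allowed.

### A. Merging and Preconditioning

Pairwise correlations can hide strong dependence. Let $y_1,y_3,z$ be independent standard normals and $y_2=y_1+\varepsilon y_3+\varepsilon^2z$. Then $y_3$ is almost uncorrelated with $y_1$ and with $y_2$, yet the pair almost determines it. We therefore change basis after each merge.

Put $A=S^{(1)}$. Put $B=(S^{(2)})^{-1}$ in the large-sample case and $B=I$ otherwise. For a cell $P$, let $T_P=O_P^\top A_{PP}^{-1/2}$. Here $O_P$ is an orthogonal matrix that diagonalizes $A_{PP}^{1/2}B_{PP}A_{PP}^{1/2}$, chosen by a fixed rule.

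> **Algorithm 1: Merging**
>
> **Initialize** $\mathcal A$ as the partition into singletons.
>
> **repeat**
> 1. Set $T=\operatorname{diag}(T_P:P\in\mathcal A)$, $\hat R=TAT^\top$ and $\hat\Omega=T^{-\top}BT^{-1}$.
> 2. Find the lexicographically first pair $i<j$ with $\hat R_{ij}^2>\gamma$ or $\hat\Omega_{ij}^2>\gamma\hat\Omega_{ii}\hat\Omega_{jj}$. Merge the cells of $i$ and $j$.
>
> **until** there is no such pair.
>
> **Output:** $\mathcal A$, $T$.

Within a cell, $\hat R$ is the identity and $\hat\Omega$ is diagonal, so there are at most $d-1$ merges. For the final $T$, write
$$R=T\Sigma^*T^\top,\qquad \Omega=R^{-1}.$$
In the small-sample case we set $\hat{\mathcal P}=\mathcal A$ and skip the next step.

### B. Multistage Splitting

Many correlations that are individually undetectable may together carry much dependence. We retain them by partitioning the graphs with weights $R\circ R$ and $\Omega\circ\Omega$. For symmetric weights $w$ and a vector $x$ indexed by a set $U$, define
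$$Q_w(x)=\tfrac12\sum_{i,j\in U}w_{ij}(x_i-x_j)^2 .$$
The *ratio* of a cut $(S,P\setminus S)$ is its weight divided by $\min\{|S|,|P\setminus S|\}$. For nonnegative weights, the Leighton–Rao algorithm [14] finds in polynomial time a cut whose ratio is within a factor $\alpha=O(\ell)$ of the minimum.

> **Algorithm 2: Splitting**
>
> **Input:** symmetric matrices $Y_t,Y_t'$ for $1\le t\le\ell$.
>
> **Initialize** the partition with the single cell $\{1,\dots,d\}$.
>
> **for** $t=1,\dots,\ell$ and each cell $U$ present at the start of round $t$ **do**
> 1. With $\hat w=Y_t\circ Y_t'$, find nonnegative weights $\tilde w$ on $U$ such that, for all $x\in\mathbb R^U$,
> $$\tfrac12Q_{\tilde w}(x)-2\tau\|x\|^2\le Q_{\hat w}(x)\le2Q_{\tilde w}(x)+2\tau\|x\|^2.\tag{3}$$
> 2. Split $U$ recursively along Leighton–Rao cuts for $\tilde w$. Stop at a piece when the cut found has ratio greater than $12\alpha\tau$.
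>
> **Output:** the final partition.

Step 1 is a semidefinite feasibility problem. We will show that it has a bounded solution with slack $\tau$, so it can be solved in polynomial time.

Divide the third part of the data into $2\ell$ equal batches, with SCMs $S_t,S_t'$. Run Algorithm 2 once on the matrices $TS_tT^\top,TS_t'T^\top$ and once on their inverses. Let $\hat{\mathcal P}$ be the finest common coarsening of $\mathcal A$ and the two outputs.

### C. Fitting Within a Cell

For a matrix split into two blocks, write $M_{2|1}=M_{22}-M_{21}M_{11}^{-1}M_{12}$. To *clip* a symmetric matrix is to move each eigenvalue to the nearest point of $[1/2,2]$.

> **Algorithm 3: $\mathrm{Fit}(M,\nu)$, for $M$ of order $q$**
>
> 1. If $q=1$, return $M$. Otherwise split the indices into blocks of sizes $q_1=\lfloor q/2\rfloor$ and $q-q_1$.
> 2. Set $\Phi_1=\mathrm{Fit}(M_{11},\nu)$ and $\Phi_2=\mathrm{Fit}(\frac{\nu}{\nu-q_1}M_{2|1},\nu-q_1)$.
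> 3. Obtain $\hat F$ from $F=M_{2|1}^{-1/2}M_{21}M_{11}^{-1/2}$ by deleting the singular values that are at most $2\eta_q$. Set $\hat\beta=M_{2|1}^{1/2}\hat FM_{11}^{-1/2}$.
> 4. Let $\Phi$ be the covariance of $(y_1,\hat\beta y_1+y_2)$ for independent $y_i\sim\mathcal N(0,\Phi_i)$.
>
> **Output:** $M^{1/2}\operatorname{clip}(M^{-1/2}\Phi M^{-1/2})M^{1/2}$.

The final estimator $\hat\Sigma$ is block diagonal, with blocks $\mathrm{Fit}(S^{(4)}_{PP},m)$ for $P\in\hat{\mathcal P}$.

## IV. Main Theory

We state the assumptions, then the upper bounds, and then the lower bounds. All proofs are in the Appendix. "With high probability" (w.h.p.) means with probability at least $1-C/d$, uniformly in $\Sigma^*$.

### A. Assumptions

**Assumption 1.** *The sample size satisfies $n\ge C_0h^2\ell$.*

This allows $n\ll d$ when the groups are small. It holds for every $\Sigma^*$ once $n\ge C_0d\ell$. The next assumption is used only in Theorem 7.

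**Assumption 2** (planted clique; see [9], [18]). *Let $N\to\infty$ and $K\le N^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. Consider any randomized polynomial-time test between $G(N,1/2)$ and the same graph with a uniformly planted $K$-clique. The sum of its two error probabilities is at least $1-o(1)$.*

### B. Statistical Analysis

**Theorem 3.** *Let $\Sigma^*\succ0$ be arbitrary, and suppose that Assumption 1 holds. Then w.h.p. the partition $\hat{\mathcal P}$ is computed in polynomial time, is safe, and satisfies*
$$b(\hat{\mathcal P})\le\frac Cn\min\{s^*\ell,\ d^{3/2}\ell^5\}.$$

Thus the price is $\tilde O(dh/n)$, however strong or weak the correlations are. For $k\gg\sqrt d$, it is much smaller than the cost $dk/n$ of estimating unstructured blocks of size $k$ whose locations are known.

**Corollary 4.** *Under Assumption 1, w.h.p.,*
$$J(\hat\Sigma,\Sigma^*)\le\frac Cn\Big(\ell\sum_{G\in\mathcal G^*}|G|\,r_G+\min\{s^*\ell,\ d^{3/2}\ell^5\}\Big).$$
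*The same bound holds for $\|\hat\Sigma-\Sigma^*\|_F^2/\|\Sigma^*\|^2$. On $\mathcal C(k,r)$ it is $\tilde O(d(r+h)/n)$.*

For example, take $d^{1/4}$ groups of size $d^{3/4}$ and rank $\sqrt d$. The squared oracle rate $s^*/n$ of [1] and the low-rank rate $d\sum_Gr_G/n$ are both $d^{7/4}/n$. Corollary 4 gives $\tilde O(d^{3/2}/n)$.

**Corollary 5.** *Suppose that Assumption 1 holds and $s^*\ge d^{3/2}\ell^5$. Then w.h.p.*
$$\big\|S^{(4)}_{\hat{\mathcal P}}-\Sigma^*\big\|_F\le C\|\Sigma^*\|\sqrt{s^*/n}.$$

For large groups, the rate of [1] therefore needs neither a minimum signal strength nor a lower bound on the eigenvalues.

### C. Optimality

An estimator *attains the rate* $\rho$ on a class if, for each member of the class, its loss $J$ is at most $\rho$ with probability at least $2/3$.

**Theorem 6.** *Suppose that Assumption 1 holds and $d$ is large. An exponential-time estimator attains the rate $Cdr\ell/n$ on $\mathcal C(k,r)$. No estimator attains the rate $cdr/n$.*

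**Theorem 7.** *Suppose that Assumption 2 holds. Let $k\asymp d^{a_1}$ and $n\asymp d^{a_2}$ be efficiently computable sequences, with $0<a_1\le1$ and $a_2>\min\{2a_1,1\}$. For every $\varepsilon>0$, no randomized polynomial-time estimator attains the rate $d^{1-\varepsilon}h/n$ on $\mathcal C(k,1)$ for all large $d$.*

Since $\mathcal C(k,1)\subseteq\mathcal C(k,r)$, these results show that the optimal polynomial-time rate is
$$\frac{d\,\big(r+\min\{k,\sqrt d\}\big)}{n}$$
up to a factor $d^{o(1)}$. The price $dh/n$ in Theorem 3 is optimal in the same sense. A polynomially cheaper safe partition, followed by Algorithm 3 on fresh samples, would contradict Theorem 7.

## V. Conclusions

We have reduced covariance estimation with unknown independent groups to estimation with known groups. The additive cost does not depend on the condition number, and under the planted clique hypothesis its exponent is optimal for polynomial time. In the worst case, efficient estimators gain polynomially from low-rank blocks only when the groups are larger than $\sqrt d$. They reach the minimax rate, up to logarithms, once the ranks are that large too.

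The analysis uses Gaussian data and Assumption 1, while [1] allows sub-Gaussian data and smaller samples. We have not optimized the logarithmic factors, and we do not treat weak dependence between groups.

## Appendix

We first collect general tools, then analyze the three algorithms, and finally prove the results of Section IV. Assumption 1 is in force except in Appendix F. Since $h^2\ge k$, it implies $n\ge C_0k\ell$.

### A. Auxiliary Lemmas

Let $\mathcal W(\nu,\Psi)$ denote the law of the SCM of $\nu$ samples from $\mathcal N(0,\Psi)$. The first two lemmas are known.

**Lemma 8** ([19]–[21]). *Let $M\sim\mathcal W(\nu,\Psi)$ have order $q\le\nu$, and put $W=\Psi^{-1/2}M\Psi^{-1/2}$.*

*(a) With probability at least $1-2e^{-t^2/2}$, $\|W^{1/2}-I\|\le(\sqrt q+t)/\sqrt\nu$.*

*(b) If the first block has order $q_1$, then $M_{11}\sim\mathcal W(\nu,\Psi_{11})$ and $\frac\nu{\nu-q_1}M_{2|1}\sim\mathcal W(\nu-q_1,\Psi_{2|1})$.*

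*(c) For fixed symmetric $H$, with probability at least $1-2e^{-t}$,*
$$|\langle H,W-I\rangle|\le C\big(\|H\|_F\sqrt{t/\nu}+\|H\|\,t/\nu\big).$$

In particular, let $q\le k$ and $\nu\ge n/8$. Then $\eta_q\le1/4$, and with probability at least $1-2d^{-10}$,
$$\|W-I\|\le\eta_q\quad\text{and}\quad\|W^{-1}-I\|\le\eta_q.\tag{4}$$

**Lemma 9.** *(a) ([22]) Let $M$ be a centered Gaussian $N_1\times N_2$ matrix, and put $v^2=\max\{\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|\}$. Then $\mathbb P(\|M\|\ge t)\le(N_1+N_2)e^{-t^2/(2v^2)}$. Hence $(\mathbb E\|M\|^p)^{1/p}\le Cv\sqrt p$ for $p\ge1+\log(N_1+N_2)$.*

*(b) ([23]) Suppose that a random vector $X$ has a log-concave density with respect to the law of a centered Gaussian vector $Z$. Then $\mathbb E\varphi(X-\mathbb EX)\le\mathbb E\varphi(Z)$ for every convex $\varphi$.*

The next lemma lets us treat an SCM and its inverse in the same way. Let $\Xi$ be a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. Put
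$$\mathcal E=\{V:\tfrac56I\preceq V\preceq\tfrac65I\}.$$

**Lemma 10.** *Let $W\sim\mathcal W(\nu,I_q)$ with $q+1\le\nu/6$, and put $\sigma^2=6/\nu$. Let $V$ be $W$ or $W^{-1}$, conditioned to lie in $\mathcal E$.*

*(a) We have $\mathbb EV=aI$ with $a\in[5/6,6/5]$, and $\mathbb E\varphi(V-aI)\le\mathbb E\varphi(\sigma\Xi)$ for every convex $\varphi$.*

*(b) Fix a partition $\mathcal P$, and condition also on $V_{\mathcal P}$. If $u,v$ are unit vectors supported on different cells, then $\mathbb P(|u^\top Vv|>t)\le2e^{-t^2/(2\sigma^2)}$.*

*Proof:* Up to additive constants, the negative log-densities of $W$ and $W^{-1}$ are
$$\tfrac\nu2\operatorname{tr}V-\tfrac{\nu-q-1}2\log\det V\qquad\text{and}\qquad\tfrac\nu2\operatorname{tr}V^{-1}+\tfrac{\nu+q+1}2\log\det V.$$
For a symmetric direction $H$, put $\bar H=V^{-1/2}HV^{-1/2}$. The second derivatives along $H$ are
$$\tfrac{\nu-q-1}2\|\bar H\|_F^2\qquad\text{and}\qquad\nu\operatorname{tr}(V^{-1}\bar H^2)-\tfrac{\nu+q+1}2\|\bar H\|_F^2.$$
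On the convex set $\mathcal E$, both are at least $\frac\nu4\|\bar H\|_F^2\ge\frac\nu6\|H\|_F^2$. Thus $V$ has a log-concave density with respect to the law of $\sigma\Xi$. Its mean is scalar by orthogonal invariance, so Lemma 9(b) gives (a).

Conditioning on $V_{\mathcal P}$ restricts the density to an affine subspace, which preserves the bound on the second derivative. Changing the signs of the coordinates in one cell preserves the conditional law, so $V-V_{\mathcal P}$ has conditional mean zero. Lemma 9(b) gives $\mathbb Ee^{\theta u^\top Vv}\le e^{\theta^2\sigma^2/2}$ for all $\theta$, and (b) follows. ∎

In each use of Lemma 10 below, Lemma 8(a) shows that the conditioning event $\mathcal E$ has probability at least $1-2d^{-10}$.

Let $L(\Psi,\Phi)=\operatorname{tr}(\Phi^{-1}\Psi-I)-\log\det(\Phi^{-1}\Psi)$ be the Stein loss. Write $i\not\sim j$ when $i$ and $j$ lie in different cells.

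**Lemma 11.** *(a) If the spectrum of $\Psi$ lies in $[1/2,2]$, then clipping $\Phi$ increases neither $J(\Psi,\Phi)$ nor $L(\Psi,\Phi)$.*

*(b) For every $\Psi\succ0$, $J(\Psi_{\mathcal P},\Psi)=-\sum_{i\not\sim j}\Psi_{ij}(\Psi^{-1})_{ij}$.*

*(c) If $0\prec\Phi=\Phi_{\mathcal P}\preceq3\Sigma^*_{\mathcal P}$, then*
$$J(\Phi,\Sigma^*)\le\sum_{P\in\mathcal P}J(\Phi_{PP},\Sigma^*_{PP})+3b(\mathcal P).$$

*Proof:* Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be the eigenpairs of $\Psi$ and $\Phi$. Both losses have the form $\sum_{i,j}\langle u_i,v_j\rangle^2f(\lambda_i/\mu_j)$, with $f(t)=t+1/t-2$ or $f(t)=t-1-\log t$. Clipping moves every ratio toward 1, which proves (a).

Since $\operatorname{tr}((\Psi_{\mathcal P})^{-1}\Psi)=d$, we have $J(\Psi_{\mathcal P},\Psi)=\langle\Psi^{-1},\Psi_{\mathcal P}-\Psi\rangle$. This is (b).

For (c), put $D=((\Sigma^*)^{-1})_{\mathcal P}-(\Sigma^*_{\mathcal P})^{-1}$. The Schur complement formula gives $D\succeq0$. Moreover, $\langle D,\Sigma^*_{\mathcal P}\rangle=b(\mathcal P)$ and $J(\Phi,\Sigma^*)=J(\Phi,\Sigma^*_{\mathcal P})+\langle D,\Phi\rangle$. ∎

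### B. Technical Lemmas

**Lemma 12.** *W.h.p., the output of Algorithm 1 has the following properties.*

*(a) $\mathcal A$ is safe.*

*(b) In the large-sample case, $\|R\circ R\|\le72$ and $\|\Omega\circ\Omega\|\le72$.*

*(c) $b(\mathcal A)\le Cs^*\ell/n$. In the small-sample case, also $\|R-I\|\le1/2$.*

*Proof:* (a) For each group $G$, consider the *isolated run* of Algorithm 1 on $(A_{GG},B_{GG})$. It creates fewer than $2|G|$ cells $P$. Call the rows of their matrices $T_P$ *primal vectors* and the columns of $T_P^{-1}$ *dual vectors*, padded with zeros. These vectors are functions of $(A_{GG},B_{GG})$. Over all groups, there are at most $2d^2$ of each kind.

Fix groups $G\ne G'$, and let $U=G\cup G'$. Condition on $B$, which is independent of $A$. Apply Lemma 10(b) to $(\Sigma^*_{UU})^{-1/2}A_{UU}(\Sigma^*_{UU})^{-1/2}$, with cells $G$ and $G'$. Since $\Sigma^*_{UU}$ is block diagonal, this conditioning fixes all primal vectors $u$ of $G$ and $v$ of $G'$. Take $t^2=25\gamma/36$. For each such pair, with conditional probability at least $1-2d^{-10}$,
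$$(u^\top Av)^2\le t^2(u^\top\Sigma^*u)(v^\top\Sigma^*v)\le\gamma\,(u^\top Au)(v^\top Av).$$
In the large-sample case, condition instead on $A$, and apply Lemma 10(b) to $(\Sigma^*)^{1/2}B(\Sigma^*)^{1/2}$ with the partition $\mathcal G^*$. This gives $(u^\top Bv)^2\le\gamma(u^\top Bu)(v^\top Bv)$ for dual vectors of different groups. That inequality is trivial when $B=I$. By a union bound, all these inequalities hold w.h.p.

On this event, we claim that the actual run interleaves the isolated runs. Suppose this is true up to some step. Then the rows of $T$ are primal vectors and the columns of $T^{-1}$ are dual vectors, so no pair from different groups triggers a merge. The selected pair therefore lies in one group, and it is the first triggering pair in that group. It is thus the next merge of that group's isolated run. This proves the claim and (a).

(b) W.h.p., $\frac56R\preceq\hat R\preceq\frac65R$ and $\frac56\Omega\preceq\hat\Omega\preceq\frac65\Omega$. Indeed, these inequalities hold before the congruence by $T$. They imply $\|\hat R^{1/2}\hat\Omega^{1/2}\|\le6/5$. Put $z_i=\hat\Omega_{ii}^{1/2}$. Since $\hat R_{ii}=1$, the stopping rule gives
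$$z_i^2-\gamma z_i\sum_{j\ne i}z_j\le(\hat R\hat\Omega)_{ii}\le\|\hat R^{1/2}e_i\|\cdot\tfrac65\cdot\|\hat\Omega^{1/2}e_i\|=\tfrac65z_i.$$
As $\gamma d\le1/2$, it follows that $\max_iz_i\le12/5$. Hence the row sums of $\hat R\circ\hat R$ and $\hat\Omega\circ\hat\Omega$ are at most $(12/5)^4(1+\gamma d)<50$. The Schur product theorem gives $\Omega\circ\Omega\preceq\frac{36}{25}\hat\Omega\circ\hat\Omega$, and likewise for $R$. This proves (b).

(c) If $-H\preceq\Delta\preceq H$, then $\langle H-\Delta,H+\Delta\rangle\ge0$, so $\|\Delta\|_F\le\|H\|_F$. The stopping rule gives $\|\hat R_{GG}-I\|_F^2\le\gamma|G|^2$, and hence $\|\hat R_{GG}\|_F^2\le2|G|$. Applying (4) to $A_{GG}$, we obtain
$$\|R_{GG}-I\|_F^2\le2\gamma|G|^2+4\eta_{|G|}^2|G|\le C|G|^2\ell/n,\tag{5}$$
where $C$ does not depend on $C_0$.

In the small-sample case, Assumption 1 forces $n\ge C_0k^2\ell$. Then (5) gives $\|R-I\|\le1/2$, and so $\|\Omega-I\|_F\le2\|R-I\|_F$.

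In the large-sample case, put $c_G=(m-d+|G|)/m\le1$. By Lemma 8(b), $(c_GB_{GG})^{-1}\sim\mathcal W(m-d+|G|,\Sigma^*_{GG})$. Hence (4) and the row sum bound above give
$$\|\Omega_{GG}-c_G\hat\Omega_{GG}\|_F^2\le\eta_{|G|}^2\|\hat\Omega_{GG}\|_F^2\le50\,\eta_{|G|}^2|G|.$$
Also, each off-diagonal entry of $\hat\Omega$ has square at most $C\gamma$.

In both cases, the off-diagonal parts of $R$ and $\Omega$ therefore have squared Frobenius norm at most $Cs^*\ell/n$. Congruence invariance gives $b(\mathcal A)=J(R_{\mathcal A},R)$. Lemma 11(b) and the Cauchy–Schwarz inequality finish the proof. ∎

Part (b) does not make $R$ well-conditioned. The next lemma shows that it is nevertheless enough to estimate the two graphs.

**Lemma 13.** *Consider the large-sample case. Let $\Gamma\succ0$ satisfy $\|\Gamma\circ\Gamma\|\le72$, and put $w=\Gamma\circ\Gamma$. Let $W\sim\mathcal W(\nu,I_d)$ with $\nu\ge n/(10\ell)$, and let $V$ be $W$ or $W^{-1}$. Let $Y,Y'$ be independent copies of $\Gamma^{1/2}V\Gamma^{1/2}$. For each fixed set $U$, with probability at least $1-Cd^{-10}$,*
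$$\tfrac12Q_w(x)-\tau\|x\|^2\le Q_{Y\circ Y'}(x)\le2Q_w(x)+\tau\|x\|^2\quad\text{for all }x\in\mathbb R^U.\tag{6}$$

*Proof:* Condition both copies of $V$ on $\mathcal E$. Write $Y=a\Gamma+Z$ and $Y'=a\Gamma+Z'$, with $a$ from Lemma 10. Define
$$\|x\|_*^2=Q_w(x)+\tau\|x\|^2,\qquad \xi(F,F')=\sup_{\|x\|_*\le1}|Q_{F\circ F'}(x)|.$$
Since $25/36\le a^2\le36/25$, it suffices to show that
$$\xi:=a\,\xi(\Gamma,Z)+a\,\xi(\Gamma,Z')+\xi(Z,Z')\le1/6.$$

Put $p=10\ell$. The function $\xi^p$ is convex in each of $Z$ and $Z'$. By Lemma 10(a), applied twice, we may bound its expectation with $Z,Z'$ replaced by independent copies of $\sigma\Gamma^{1/2}\Xi\Gamma^{1/2}$. The law of $Z_{UU}$ then depends only on $\Gamma_{UU}$, so we restrict all matrices to $U$. We will use
$$\Gamma_{ii}\le9,\qquad\|\Gamma\|^2\le\|\Gamma\|_F^2\le72d,\qquad\operatorname{Var}(u^\top Zv)\le\sigma^2\|\Gamma^{1/2}u\|^2\|\Gamma^{1/2}v\|^2.\tag{7}$$

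*Step 1: a fixed first factor.* Fix a symmetric $F$. Put $D_x=\operatorname{diag}(x)$, $H_x=D_xF-FD_x$, and
$$\Lambda(F)=\sup_{\|x\|_*\le1}\|H_x\Gamma^{1/2}\|_F .$$
The symmetric bilinear form of $Q_{F\circ Z'}$ is $\mathcal B(x,y)=\sum_iy_i\,e_i^\top Z'H_x^\top e_i$. Since $\|y\|_*^2\ge\tau\|y\|^2$, (7) gives
$$\mathbb E\sup_{\|y\|_*\le1}\mathcal B(x,y)^2\le\frac{\sigma^2}\tau\sum_i\Gamma_{ii}\|\Gamma^{1/2}H_x^\top e_i\|^2\le\frac{9\sigma^2}\tau\|H_x\Gamma^{1/2}\|_F^2 .$$
Apply Lemma 9(a) to the matrix of $\mathcal B$ in a basis orthonormal for $\|\cdot\|_*$. This yields
$$\|\xi(F,Z')\|_{L^p}\le C\sigma\sqrt{p/\tau}\;\Lambda(F).\tag{8}$$
For $F=\Gamma$ we have $\|H_x\|_F^2=2Q_w(x)$. Therefore $\Lambda(\Gamma)^2\le2\|\Gamma\|\le C\sqrt d$.

*Step 2: a random first factor.* Consider the linear maps $\mathcal M_1x=D_xZ\Gamma^{1/2}$ and $\mathcal M_2x=ZD_x\Gamma^{1/2}$, from the Euclidean norm to the Frobenius norm. Then $\Lambda(Z)\le\tau^{-1/2}(\|\mathcal M_1\|+\|\mathcal M_2\|)$. For $\|x\|=1$, (7) gives
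$$\mathbb E\|\mathcal M_1x\|_F^2\le\sigma^2\|\Gamma\|_F^2\sum_ix_i^2\Gamma_{ii},\qquad \mathbb E\|\mathcal M_2x\|_F^2\le\sigma^2\operatorname{tr}(\Gamma)\,x^\top(\Gamma\circ\Gamma)x .$$
The adjoints are given by $(\mathcal M_1^*H)_i=e_i^\top Z\Gamma^{1/2}H^\top e_i$ and $(\mathcal M_2^*H)_i=e_i^\top ZH\Gamma^{1/2}e_i$. For $\|H\|_F=1$, (7) gives
$$\mathbb E\|\mathcal M_1^*H\|^2\le9\sigma^2\|\Gamma H^\top\|_F^2,\qquad \mathbb E\|\mathcal M_2^*H\|^2\le9\sigma^2\|\Gamma^{1/2}H\Gamma^{1/2}\|_F^2 .$$
All four right-hand sides are at most $C\sigma^2d$. By Lemma 9(a), $\|\Lambda(Z)\|_{L^p}\le C\sigma\sqrt{pd/\tau}$.

*Step 3: conclusion.* Use (8) with $F=\Gamma$, and then conditionally on $Z$ with $F=Z$. We obtain
$$\|\xi\|_{L^p}\le C(\sqrt\theta+\theta),\qquad\text{where }\theta=\frac{p\sigma^2\sqrt d}{\tau}\le\frac{600}{C_2}.$$
For large $C_2$, this is at most $1/(6e)$. Markov's inequality gives $\mathbb P(\xi>1/6)\le e^{-p}\le d^{-10}$. ∎

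**Lemma 14.** *Let $\Gamma$ be as in Lemma 13 and block diagonal with respect to $\mathcal G^*$. Run Algorithm 2 on independent copies of $Y$. Then w.h.p. its output is safe and satisfies $\sum_{i\not\sim j}\Gamma_{ij}^2\le C\tau d\ell^3$.*

*Proof:* The cells at the start of round $t$ are independent of $Y_t,Y_t'$. Hence (6) holds w.h.p. for all of the at most $d\ell$ cells that are processed. Then $w$ satisfies (3) with slack $\tau$. Combining (3) and (6), every solution $\tilde w$ obeys
$$Q_{\tilde w}(x)\le4Q_w(x)+6\tau\|x\|^2,\qquad Q_w(x)\le4Q_{\tilde w}(x)+6\tau\|x\|^2.\tag{9}$$
Suppose that a round splits $U$ into pieces $P$.

*Safety.* Define the impurity of $U$ by
$$\iota(U)=\sum_{G\in\mathcal G^*}\min\{|U\cap G|,|U\setminus G|\}.$$
It is an integer, and it vanishes exactly when $U$ lies in one group. The form $Q_w$ vanishes on the indicators of $U\cap G$ and $U\setminus G$. Thus (9) bounds the cut weight:
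$$\tilde w(U\cap G,U\setminus G)\le6\tau\min\{|U\cap G|,|U\setminus G|\}.$$
By the stopping rule, every cut of a piece $P$ has ratio at least $12\tau$. Since $\tilde w$ is nonnegative,
$$12\tau\sum_P\iota(P)\le\sum_G\sum_P\tilde w(P\cap G,P\setminus G)\le\sum_G\tilde w(U\cap G,U\setminus G)\le6\tau\,\iota(U).$$
So each round at least halves the total impurity. It starts at no more than $d$, and is therefore zero after $\ell$ rounds.

*Cost.* Charge the $\tilde w$-weight of each cut equally to the vertices on its smaller side. In one round, a vertex is charged at most $\ell$ times, and at most $12\alpha\tau$ each time. Hence $\sum_PQ_{\tilde w}(\mathbf 1_P)\le24\alpha\tau\ell|U|$. By (9), $\sum_PQ_w(\mathbf 1_P)\le C\tau\ell^2|U|$. Summing over the cells and the $\ell$ rounds proves the bound. ∎

**Lemma 15.** *Let $P$ be a fixed subset of a group $G$. With probability at least $1-Cd^{-9}$, the matrix $\hat\Psi=\mathrm{Fit}(S^{(4)}_{PP},m)$ satisfies*
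$$\tfrac13\Sigma^*_{PP}\preceq\hat\Psi\preceq3\Sigma^*_{PP},\qquad J(\hat\Psi,\Sigma^*_{PP})\le C|P|\,r_G\,\ell/n .$$

*Proof:* Write $r=r_G$. Suppose that $\Psi=D+VHV^\top$, where $D$ is diagonal and $V$ has $r$ columns. Then $\Psi_{11}$ has the same form, and so does
$$\Psi_{2|1}=D_2+V_2\big(H-HV_1^\top\Psi_{11}^{-1}V_1H\big)V_2^\top .$$
Moreover, $\beta=\Psi_{21}\Psi_{11}^{-1}$ has rank at most $r$. By Lemma 8(b), each recursive call therefore receives $M\sim\mathcal W(\nu,\Psi)$, with $\Psi$ of this form and $\nu\ge m-k\ge n/8$. Assume (4) for all of the fewer than $2|P|$ calls.

Consider a call of order $q>1$. The substitution $y_2\mapsto y_2-\beta y_1$ makes $\Psi$ block diagonal, so (4) gives
$$\|\Psi_{2|1}^{-1/2}(M_{21}-\beta M_{11})\Psi_{11}^{-1/2}\|\le\eta_q .$$
We also have $M_{11}\succeq\frac34\Psi_{11}$ and $M_{2|1}\succeq\frac34\Psi_{2|1}$. Thus $F_0=M_{2|1}^{-1/2}\beta M_{11}^{1/2}$ satisfies $\|F-F_0\|\le2\eta_q$. It follows that $\hat F$ has rank at most $r$ and that $\|\hat F-F_0\|\le4\eta_q$. Hence $\|\hat F-F_0\|_F^2\le32r\eta_q^2$.

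The chain rule for Kullback–Leibler divergence gives
$$L(\Psi,\Phi)=L(\Psi_{11},\Phi_1)+L(\Psi_{2|1},\Phi_2)+\|\Phi_2^{-1/2}(\hat\beta-\beta)\Psi_{11}^{1/2}\|_F^2 .$$
Since $\Phi_2\succeq M_{2|1}/2$ and $\Psi_{11}\preceq2M_{11}$, the last term is at most $128r\eta_q^2$. By Lemma 11(a), the final clipping does not increase the loss. A call of order 1 has loss at most $C\eta_1^2$.

The sum of $q+\ell$ over all calls is at most $3|P|\ell$. Therefore $L(\Sigma^*_{PP},\hat\Psi)\le C|P|r\ell/n$. Clipping and (4) give the two-sided spectral bound, under which $J\le CL$. ∎

### C. Proof of Theorem 3

*Proof:* In the small-sample case, Assumption 1 forces $k<\sqrt d$. Hence $s^*\le dk\le d^{3/2}$, and Lemma 12 proves the theorem.

In the large-sample case, condition on $A$ and $B$, and assume the conclusions of Lemma 12. Then $R$ and $\Omega$ are block diagonal with respect to $\mathcal G^*$. Lemma 14 applies to the first run with $\Gamma=R$, and to the second with $\Gamma=\Omega$. The finest common coarsening of safe partitions is safe, so $\hat{\mathcal P}$ is safe.

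The matrix $T$ is block diagonal with respect to $\hat{\mathcal P}$. Congruence invariance and Lemma 11(b) give
$$b(\hat{\mathcal P})=-\sum_{i\not\sim j}R_{ij}\Omega_{ij}\le\frac12\sum_{i\not\sim j}\big(R_{ij}^2+\Omega_{ij}^2\big).$$
A pair separated by $\hat{\mathcal P}$ is separated in both runs. By Lemma 14, the right side is at most $C\tau d\ell^3\le Cd^{3/2}\ell^5/n$. By the off-diagonal bounds in the proof of Lemma 12(c), it is also at most $Cs^*\ell/n$. The algorithm performs polynomially many spectral decompositions, semidefinite programs and cut computations. ∎

### D. Proof of Corollaries 4 and 5

*Proof:* The partition $\hat{\mathcal P}$ is independent of $S^{(4)}$. Apply Lemma 15 to each of its cells, and combine the result with Lemma 11(c) and Theorem 3. This gives the first bound of Corollary 4. The Frobenius bound follows from (2) and $\|\hat\Sigma\|\le3\|\Sigma^*\|$.

For Corollary 5, (4) gives $S^{(4)}_{PP}\preceq\frac54\Sigma^*_{PP}$ and $J(S^{(4)}_{PP},\Sigma^*_{PP})\le2|P|\eta_{|P|}^2$ for each cell. Since $\hat{\mathcal P}$ is safe, these losses sum to at most $C(s^*+d\ell)/n$. Apply Lemma 11(c), Theorem 3 and (2) again. ∎

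### E. Proof of Theorem 6

*Proof:* *Upper bound.* Let $\bar\Sigma=A$ in the large-sample case, and $\bar\Sigma=(T^\top T)^{-1}$ otherwise. Apply the congruence by $\bar\Sigma^{-1/2}$ to all matrices below. By Lemmas 8(a) and 12(c), the image $X^*$ of $\Sigma^*$ has spectrum in $[1/2,2]$ w.h.p.

For each partition with cells of size at most $k$, run Algorithm 3 on the blocks of $S^{(4)}$, then transform the result and clip it. This produces at most $d^d$ candidates. By Lemmas 15 and 11(a) and (2), the candidate $X_0$ for $\mathcal G^*$ satisfies $\|X_0-X^*\|_F^2\le Cdr\ell/n$.

Select the candidate $\hat X$ closest in Frobenius norm to the image $\bar S$ of $S^{(3)}$. Use Lemma 8(c) with $t=2d\ell$ and a union bound over the candidates. W.h.p.,
$$\|\hat X-X^*\|_F^2-\|X_0-X^*\|_F^2\le2\langle\hat X-X_0,\bar S-X^*\rangle\le C\|\hat X-X_0\|_F\sqrt{\frac{d\ell}n}+\frac{Cd\ell}n .$$
Hence $J(\hat X,X^*)\le4\|\hat X-X^*\|_F^2\le Cdr\ell/n$. Undoing the congruence gives the estimator.

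*Lower bound.* Fix $\lfloor d/r\rfloor$ disjoint diagonal blocks of order $r$. Let $E$ be symmetric, with entries $\pm1$ in these blocks and zeros elsewhere. It has $N\ge dr/4$ free signs. At least half of the sign patterns satisfy $\|E\|\le C\sqrt{r+\ell}$ [21]. For these patterns and a small constant $c_0$, the matrix $I+c_0E/\sqrt n$ lies in $\mathcal C(k,r)$ and has spectrum in $[1/2,2]$.

A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ patterns. We can therefore choose at least $e^{N/8}/2$ of these matrices with pairwise squared Frobenius distances in $[c_0^2N/n,\,8c_0^2N/n]$. By (1), the divergences between their $n$-sample laws are at most $16c_0^2N$. For small $c_0$ and large $d$, Fano's inequality shows that every test among them errs with average probability at least $1/2$.

By Lemma 11(a) and (2), an estimate with loss below $c_0^2N/(16n)$ identifies the true matrix after clipping. No estimator can therefore attain such a rate. ∎

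### F. Proof of Theorem 7

*Proof:* Suppose that such an estimator exists. We may assume $\varepsilon<\min\{a_1,1/2\}$. Put
$$N=\lfloor h^2/2\rfloor,\qquad K=\lfloor hd^{-\varepsilon/2}\rfloor,\qquad\mu=\frac1{\log d},\qquad\delta=\frac{\mu}{3\sqrt{2n}} .$$
For large $d$, we have $N\le\min\{n,d/2\}$ and $\log^3N\le K\le N^{1/2-\varepsilon/4}$. Also $K\delta\to0$.

We construct a planted clique test for graphs on $N$ vertices. Steps 1–3 describe the construction and its law when a clique is present. Let $E$ be the adjacency matrix of the clique alone.

*Step 1: a Gaussian matrix.* Let $\phi_\mu$ be the density of $\mathcal N(\mu,1)$. Let $f_1$ be $\phi_\mu$ conditioned on the set $\{\phi_\mu\le\frac32\phi_0\}$, whose complement has probability at most $e^{-c\log^2d}$. Then $f_0=2\phi_0-f_1$ is also a density.

For $i<j$, draw $y_{ij}$ from $f_1$ if the edge is present, and from $f_0$ otherwise. With fresh standard normals $g_{ij}$, set
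$$Y_{ij}=\frac{y_{ij}+g_{ij}}{\sqrt2},\qquad Y_{ji}=\frac{y_{ij}-g_{ij}}{\sqrt2},\qquad Y_{ii}=g_{ii}.$$
Up to total variation distance $o(1)$, $Y$ equals $\mu E/\sqrt2$ plus a matrix of independent standard normals.

*Step 2: Gaussian samples.* Draw independent standard Gaussian $n\times N$ matrices $X_1$ and $Z$. With probability $1-o(1)$, $\|X_1\|\le3\sqrt n$. On this event, define
$$X_2=\frac{X_1Y}{3\sqrt n}+\Big(I-\frac{X_1X_1^\top}{9n}\Big)^{1/2}Z .$$
Given $X_1$, the matrix $X_2-\delta X_1E$ has independent standard normal entries. Up to total variation distance $o(1)$, the rows of $(X_1+X_2)/\sqrt2$ are therefore i.i.d. Gaussian with covariance $I+\delta E+\delta^2E^2/2$. This matrix is the identity outside the clique. On the clique it equals
$$(1-\delta+\delta^2/2)I+\delta'\mathbf 1\mathbf 1^\top,\qquad \delta'=\delta+(K-2)\delta^2/2\ge\delta.\tag{10}$$

*Step 3: many exchangeable groups.* Append $M=\lfloor d/(2K)\rfloor$ independently simulated groups with covariance (10). Fill the remaining coordinates with independent standard normals, and permute all $d$ coordinates uniformly at random. The resulting covariance lies in $\mathcal C(k,1)$ and has spectrum in $[1/2,2]$.

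Run the estimator, clip its output, and undo the permutation to obtain $\tilde\Sigma$. By Lemma 11(a) and (2), its squared Frobenius error is at most $4d^{1-\varepsilon}h/n$ with probability at least $2/3$.

Given the permuted covariance and data, the group coming from the clique is uniform among the $M+1\ge d/(2K)$ identical groups. By Markov's inequality, with probability at least $1/3-o(1)$, its $K$ rows carry squared error at most $16Kd^{-\varepsilon}h/n$. One of these rows, say row $i$, then has squared error at most
$$16d^{-\varepsilon}h/n=o(K\delta^2).$$
Consequently, the set $\{j\le N:\ j\ne i,\ \tilde\Sigma_{ij}>\delta/2\}$ differs from the clique in $o(K)$ vertices.

*Step 4: the test.* Form this set for every $i\le N$. Accept if one of the sets has at least $\log^2N$ vertices and induces edge density at least $3/4$ in the input graph. When a clique is present, the test accepts with probability at least $1/3-o(1)$.

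In $G(N,1/2)$, Hoeffding's inequality bounds the probability that any such vertex set exists by
$$\sum_{t\ge\log^2N}N^te^{-t(t-1)/16}=o(1).$$
This bound covers all vertex sets, so the test may try each of the polynomially many values of $d$ that correspond to $N$. It runs in time polynomial in $N$, and its error probabilities sum to at most $2/3+o(1)$. This contradicts Assumption 2. ∎
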